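\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode,hyperref}

\def\x{\mathbf{x}}\def\y{\mathbf{y}}\def\z{\mathbf{z}}\def\m{\mathbf{m}}\def\g{\mathbf{g}}
\def\uu{\mathbf{u}}\def\vv{\mathbf{v}}\def\ee{\mathbf{e}}\def\dd{\mathbf{d}}\def\hh{\mathbf{h}}
\def\R{\mathbb{R}}\def\E{\mathbb{E}}\def\PP{\mathbb{P}}\def\F{\mathcal{F}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\newtheorem{Lem}{Lemma}[section]
\newtheorem{Prop}[Lem]{Proposition}
\newtheorem{Th}[Lem]{Theorem}
\newtheorem{assumption}{Assumption}

\title{What a small momentum certifies in stochastic blackbox optimization with zeroth-order gradient estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sequential stochastic optimization (SSO) algorithm of Audet, Bigeon, Couderc and Kokkolaras declares a subproblem solved as soon as its momentum is small. This work asks what such a test proves about the gradient, given that noise may trigger it. The answer is governed by the dimension $n$. If $n$ is much larger than $\ln^2K$, where $K$ is the number of iterations, then for every Lipschitz blackbox the norm of a zeroth-order momentum bounds the norm of the smoothed gradient throughout the run, with a factor $1+o(1)$ and no variance term. The order $\ln^2K$ is optimal, and the statement is false for first-order oracles in every dimension. If $n\ge3$ is fixed and the noise persists, then the test fires early, by an amount that is determined exactly. On smooth problems with an error bound, a threshold $r$ yields a gradient of norm $r^{1-1/n+o(1)}$, and SSO spends $\epsilon^{-7/2+1/(2n-2)+o(1)}$ function evaluations to return a gradient of norm $\epsilon$.
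\end{abstract}

\textbf{Mathematics Subject Classification:} 90C15, 90C56, 62L20, 60G40

\section{Introduction}

Consider the problem
\[
\min_{\x\in\R^n} f(\x),\qquad f(\x):=\E_\xi[F(\x,\xi)],
\]
in which only values of $F$ can be observed and the law of $\xi$ is unknown. Zeroth-order (ZO) methods estimate the gradient of a smoothed function $f^\beta$ by finite differences in random directions \cite{GL,NS}. Many of them keep a moving average $\m_k$ of these estimates, called the momentum. The SSO algorithm \cite{ABCK} also uses the momentum to decide when to stop: a subproblem ends when $\|\m_k\|$ first falls below a threshold. The reliability of this test is the subject of the present work.

\subsection{Related work}

Existing certificates of stationarity treat the sampling error as a separate quantity. Ghadimi and Lan \cite{GL} and Patel \cite{Patel} draw new samples at the candidate points. The test of SPIDER \cite{SPIDER} and the anytime-valid rules of Aolaritei and Jordan \cite{AJ} use a known bound on the noise. The recent SPECTRA method \cite{SPECTRA} dispenses with a known variance by estimating it on validation samples, through an empirical Bernstein inequality. On the negative side, Jastrz\k{e}bski \cite{Jas} shows that a terminating test applied to its own sample cannot in general guarantee a relative mean square error. None of these works describes a test that looks at the norm of the average and at nothing else.

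The fact that a momentum with vanishing weights tracks the gradient goes back at least to \cite{RS}, and the error recursion used below is standard \cite{Signum,CM}. Several other ideas are borrowed. Random probes are a classical way to certify a norm in noiseless linear algebra \cite{Dixon}. The exponential bound of Section~\ref{sec-est} adapts a self-normalization device of \cite{FGL}. Barrier functions are applied to small-ball probabilities of martingales in \cite{AZ}. Finally, the exponent $n-2$ that drives Section~\ref{sec-fixed} is that of the Dvoretzky--Erd\H{o}s test for the escape of a random walk \cite{DE}.

\subsection{Motivation}

Lemma 4.13 of \cite{ABCK} asserts that, when the test fires, the gradient is at most the threshold plus a lag term due to the motion of the iterates. No term accounts for the noise. The argument applies, at the random stopping index, an unbiasedness identity formulated for a fixed index. This is not legitimate, since stopping selects the iterations at which the noise cancels the gradient. The assertion is attractive nonetheless, because it would give a certificate at no cost, and it is natural to ask whether it holds for another reason.

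A second issue concerns the rate $O(\epsilon^{-7/2})$ of \cite[Theorem 4.17]{ABCK}. It is stated under the hypothesis that the $i$th subproblem lasts at least $i^6$ iterations. The algorithm only enforces a constant minimum length, and its behavior without this hypothesis was not known.

Both issues turn on one property. A ZO estimate is a multiple of an isotropic vector, so its noise is spread over all $n$ directions whatever the noise of $F$ may be. To cancel the gradient, the noise must be small in $n-1$ directions at once.

\subsection{Contributions}

The results are the following.
\begin{itemize}
\item \emph{A certificate without a variance term} (Theorem~\ref{th-high}). For any Lipschitz blackbox and any rule generating the iterates, the assertion of \cite{ABCK} is essentially true when $n\gg\ln^2K$. With momentum weight $b$, the usual noise term, of order $\sqrt{nb}$ or more, is replaced by a remainder of order $b$, up to logarithms.
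\item \emph{Optimality} (Proposition~\ref{prop-sharp}). The certificate fails when $n=o(\ln^2K)$, its remainder cannot be $o(b)$, and it has no first-order analogue.
\item \emph{The exact rate of SSO} (Theorem~\ref{th-fixed}). Let $n\ge3$ be fixed. Under smoothness, persistent noise and an error bound, the $i$th subproblem lasts $i^{6-8/n+o(1)}$ iterations. It returns a gradient of norm $i^{-2+2/n+o(1)}$, although its threshold is of order $i^{-2}$. The hypothesis of \cite{ABCK} thus fails with probability tending to one, and the true complexity exponent is $\frac72-\frac1{2(n-1)}$. The upper bound on the gradient needs neither the error bound nor convexity.
\end{itemize}

Section~\ref{sec-est} gives the assumptions and two properties of the estimator. Section~\ref{sec-algo} recalls the algorithm, Section~\ref{sec-analysis} contains the analysis, and Section~\ref{sec-concl} concludes.

\section{Gaussian gradient estimator}\label{sec-est}

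Norms are Euclidean, and $\x^{(1)}$ denotes the first coordinate of $\x$. The first assumption is in force throughout.

\begin{assumption}\label{A1}
$F(\x,\cdot)$ is integrable for every $\x$, and $F(\cdot,\xi)$ is $L_0$-Lipschitz for every $\xi$.
\end{assumption}

The other two are used only in fixed dimension.

\begin{assumption}\label{A2}
$F(\cdot,\xi)$ has an $L_1$-Lipschitz gradient for every $\xi$, $f$ is bounded below, and $\sup_\x\PP(\|\nabla F(\x,\xi)\|\le t)\to0$ as $t\downarrow0$.
\end{assumption}

\begin{assumption}\label{A3}
$f$ attains its minimum at a point $\x^*$, and there is $c_f>0$ such that $\|\nabla f(\x)\|\ge c_f\min\{\|\x-\x^*\|,1\}$ for all $\x$.
\end{assumption}

All three hold for $F(\x,\xi)=\sqrt{1+\|\x\|^2}+\xi\x^{(1)}$ with $\xi$ uniform on $[-1,1]$. In particular, the noise of $\nabla F$ may have rank one.

For $\beta>0$ and $\uu\sim\mathcal N(0,I)$ independent of $\xi$, let
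\[
f^\beta(\x):=\E[f(\x+\beta\uu)],\qquad D:=\frac{F(\x+\beta\uu,\xi)-F(\x,\xi)}{\beta}.
\]
The vector $D\uu$ is called a \emph{sample} at $\x$. It satisfies $|D|\le L_0\|\uu\|$ and $\E[D\uu]=\nabla f^\beta(\x)$ \cite{NS}, and $\|\nabla f^\beta\|\le L_0$. The estimator $\g$ is the mean of $q$ independent samples. The first lemma expresses the isotropy of its noise in the smooth case.

\begin{Lem}\label{lem-cov}
Under Assumption~\ref{A2}, $\|\nabla f^\beta-\nabla f\|\le C\beta$, and the covariance of $\g$ is $\Sigma(\x)+O(\beta)$, where $\Sigma$ is bounded and Lipschitz and $\Sigma(\x)\succeq cI$. The constants do not depend on $\x$ or $\beta$.
\end{Lem}
\begin{proof}
A sample differs from $\langle\nabla F(\x,\xi),\uu\rangle\uu$ by at most $L_1\beta\|\uu\|^3/2$. With $S:=\E[\nabla F\nabla F^T]$, the latter vector has mean $\nabla f$ and covariance
\[
q\Sigma:=(\tr S)I+2S-\nabla f\nabla f^T\succeq(\tr S)I .
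\]
Assumption~\ref{A2} gives $\inf_\x\tr S>0$.
\end{proof}

The second lemma requires no smoothness. Its range of $\lambda$ is independent of $n$, even though $|D|$ may be of order $L_0\sqrt n$.

\begin{Lem}\label{lem-exp}
Let $\|\hh\|=1$, $R\ge2$ and $0\le\lambda\le1/(8L_0R^2)$. Then
\[
\E\Big[\exp\big(\lambda\langle\hh,D\uu-\nabla f^\beta(\x)\rangle-16\lambda^2R^2D^2\big)\,\mathbf 1\{|\langle\hh,\uu\rangle|\le R\}\Big]\le1+e^{-R^2/2}.
\]
\end{Lem}
\begin{proof}
Let $t=\langle\hh,\uu\rangle$, and condition on $\xi$ and $\uu-t\hh$. Then $D=D(t)$ is an $L_0$-Lipschitz function of a standard normal variable, so $\vartheta:=\E_t[tD(t)]$ satisfies $|\vartheta|\le L_0$. Let $J:=\E_t[\exp(\lambda tD-16\lambda^2R^2D^2);\,|t|\le R]$.

If $\lambda R|D(0)|\le1/4$, then $|\lambda tD|\le1/2$ for $|t|\le R$. Since $e^{y-y^2}\le1+y$ for $y\ge-1/2$,
\[
J\le1+\lambda\vartheta-\lambda\E_t[t(D(t)-D(0));|t|>R]\le1+\lambda\vartheta+\tfrac18e^{-R^2/2},
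\]
where $\E[t^2;|t|>R]\le2Re^{-R^2/2}$ was used. If $\lambda R|D(0)|>1/4$, then $y:=\lambda R|D(t)|\ge1/8$ for $|t|\le R$, and the exponent is at most $y-16y^2\le-1/8$. Hence $J\le e^{-1/8}\le31/32\le1+\lambda\vartheta$.

The mean of $\vartheta$ is $\langle\hh,\nabla f^\beta(\x)\rangle$. Taking expectations and multiplying by $e^{-\lambda\E\vartheta}$ gives the result.
\end{proof}

\section{The SSO algorithm and its stopping test}\label{sec-algo}

Algorithm~\ref{algo} is the local step of \cite[Algorithm 2]{ABCK}, with the ZO-Signum inner loop and the exponents of \cite[Theorem 4.17(i)]{ABCK}. Indices start at $1$. The optional search step only changes the initial state and index, and is omitted.

\begin{algorithm}[htb]
\caption{Sequential stochastic optimization}\label{algo}
\begin{algorithmic}[1]
\State \textbf{Input:} $\x_0,\m_0\in\R^n$; $\beta_1,r_1,s_1>0$; $s_2\in(0,1)$; integers $q\ge1$, $M\ge0$
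\For{$i=1,2,\dots$}
\State Set $\beta=\beta_1/i^2$, $r=r_1/i^2$, $a_k=s_1i^{-3/2}k^{-3/4}$, $b_k=s_2i^{-1}k^{-1/2}$
\For{$k=1,2,\dots$}
\State Compute the estimator $\g_k$ at $\x_{k-1}$ from $q$ new samples
\State $\m_k=(1-b_k)\m_{k-1}+b_k\g_k$ and $\x_k=\x_{k-1}-a_k\sign(\m_k)$
\State \textbf{if} $k>M$ and $\|\m_k\|\le r$ \textbf{then} leave the inner loop
\EndFor
\State Record $K_i=k$ and $\x^i=\x_k$, and set $(\x_0,\m_0)\leftarrow(\x_k,\m_k)$
\EndFor
\end{algorithmic}
\end{algorithm}

The first $i$ subproblems use $\mathcal E_i:=2q(K_1+\dots+K_i)$ function evaluations. The step $a_k$ is a constant multiple of $b_k^{3/2}$, with the same constant for all $i$ and $k$. Below, $\F_k$ is the history up to iteration $k$, and $\pi_{jk}:=\prod_{l=j+1}^k(1-b_l)$. For $j<k$,
\begin{equation}\label{unroll}
\m_k=\pi_{jk}\m_j+\sum_{l=j+1}^kb_l\pi_{lk}\,\g_l,\qquad \pi_{jk}+\sum_{l=j+1}^kb_l\pi_{lk}=1 .
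\end{equation}

\section{Analysis of the stopping test}\label{sec-analysis}

The analysis has two independent parts, whose structure is shown in Table~\ref{tab-flow}.

\begin{table}[htb]
\centering\small
\caption{Dependencies between the results.}\label{tab-flow}
\begin{tabular}{|c|c|c|c|}
\hline
Assumptions & Preliminary results & Intermediate results & Main result\\ \hline
\ref{A1} & Lemma \ref{lem-exp} & Proposition \ref{prop-orth} & Theorem \ref{th-high}\\ \hline
\ref{A1}, \ref{A2} & Lemmas \ref{lem-cov}, \ref{lem-track}, \ref{lem-ball} & Proposition \ref{prop-early} & Theorem \ref{th-fixed}(i)\\ \hline
\ref{A1}, \ref{A2}, \ref{A3} & Lemmas \ref{lem-loc}, \ref{lem-hit}, \ref{lem-brown} & Propositions \ref{prop-late}, \ref{prop-grad} & Theorem \ref{th-fixed}(ii)\\ \hline
\end{tabular}
\end{table}

\subsection{The test in high dimension}\label{sec-high}

\subsubsection{Bound on the cancellation caused by the noise}

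The accumulated noise is nearly orthogonal to any vector chosen in advance, and therefore cannot shorten that vector by much.

\begin{Prop}\label{prop-orth}
Let $D_l\uu_l$, $1\le l\le N$, be successive samples at points that may depend on the past, and let $\boldsymbol\mu_l$ be their conditional means. Let $w_l\in[0,w]$ be deterministic with $\sum w_l\le1$, and let $\vv$ be known before the first sample. Set
\[
\ee:=\sum_{l=1}^Nw_l(D_l\uu_l-\boldsymbol\mu_l),\qquad\omega:=\max_l\|\boldsymbol\mu_l-\vv\| .
\]
If $\ell\ge\ln(3nN)$ and $\theta:=1000\ell/\sqrt n\le1/7$, then with probability at least $1-e^{-4\ell}$,
\[
\|\vv+\ee\|\ge(1-2\theta^2)\|\vv\|-\omega-6402\,\ell^2L_0w .
\]
\end{Prop}
\begin{proof}
Let $\ee_l$ be the partial sums of $\ee$, $H_l:=\max_{j\le l}\|\ee_j\|$ and $Q:=\sum w_l^2D_l^2$.

\emph{Step 1: projections of the noise.} Let $(\hh_l)$ be predictable with $\|\hh_l\|\le1$, and set $S_l:=\sum_{j\le l}\langle\hh_j,\ee_j-\ee_{j-1}\rangle$. Take $R^2=20\ell$ and $0<\lambda\le\lambda_0:=1/(8L_0R^2w)$. Apply Lemma~\ref{lem-exp} to the direction of $\hh_l$ with parameter $\lambda w_l\|\hh_l\|$. The process
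\[
(1+e^{-10\ell})^{-l}\exp\Big(\lambda S_l-16\lambda^2R^2\sum_{j\le l}w_j^2D_j^2\Big)\prod_{j\le l}\mathbf 1\{|\langle\hh_j,\uu_j\rangle|\le R\|\hh_j\|\}
\]
is then a nonnegative supermartingale. By Ville's maximal inequality and the Gaussian tail bound,
\begin{equation}\label{ville}
\max_lS_l\le320\ell\lambda Q+10\ell/\lambda
\end{equation}
outside an event of probability $(2+2N)e^{-10\ell}\le e^{-8\ell}$.

Use this for $\lambda=\lambda_02^{-j}$ with $0\le j\le\lceil2\ell\rceil$, and for the three sequences $\hh_l=-\vv/\|\vv\|$ and $\hh_l=\pm\ee_{l-1}/H_{l-1}$, where $0/0=0$. Require also that $n/2\le\|\uu_l\|^2\le2n$ for all $l$, which fails with probability at most $2Ne^{-n/16}$. The total failure probability is at most $e^{-4\ell}$. On the remaining event, $Q\le2nNL_0^2w^2$, so the grid contains values $\lambda\le Q^{-1/2}$. Taking the largest of them in \eqref{ville} gives, for all three sequences,
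\[
\max_lS_l\le\Gamma:=340\ell\sqrt Q+1600\ell^2L_0w .
\]

\emph{Step 2: norm of the noise.} Let $U_l:=\sum_{j\le l}\|\ee_j-\ee_{j-1}\|^2$ and $U:=U_N$. For $\hh_l=\ee_{l-1}/H_{l-1}$,
\[
\|\ee_l\|^2-U_l=2\sum_{j\le l}H_{j-1}(S_j-S_{j-1}).
\]
Since $(H_j)$ is nondecreasing and $|S_j|\le\Gamma$, summation by parts bounds the absolute value of the right-hand side by $4H_N\Gamma$. Thus $H_N^2\le U+4H_N\Gamma$, so that $H_N\le\sqrt U+4\Gamma$. It follows that $\|\ee\|^2\ge U-4\Gamma\sqrt U-16\Gamma^2$, and hence $\sqrt U\le\|\ee\|+7\Gamma$. On the other hand, the triangle inequality gives
\[
\sqrt U\ge\sqrt{nQ/2}-\Big(\sum w_l^2\|\boldsymbol\mu_l\|^2\Big)^{1/2}\ge\sqrt{nQ/2}-\sqrt{wL_0(\|\vv\|+\omega)} .
\]
Therefore $\Gamma\le\frac\theta2\big(\|\ee\|+7\Gamma+\sqrt{wL_0(\|\vv\|+\omega)}\big)+1600\ell^2L_0w$. As $\theta\le1/7$,
\[
\Gamma\le\theta\|\ee\|+B,\qquad B:=\tfrac12\theta^2(\|\vv\|+\omega)+3201\ell^2L_0w .
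\]

\emph{Step 3: conclusion.} Step 1 gives $\langle\vv,\ee\rangle\ge-\|\vv\|\Gamma$. Hence
\[
\|\vv+\ee\|^2\ge\|\vv\|^2-2\|\vv\|(\theta\|\ee\|+B)+\|\ee\|^2\ge\|\vv\|\big((1-\theta^2)\|\vv\|-2B\big),
\]
which implies $\|\vv+\ee\|\ge(1-\theta^2)\|\vv\|-2B$.
\end{proof}

\subsubsection{A certificate without a variance term}

\begin{Th}\label{th-high}
There is an absolute constant $C_0$ with the following property. Let Assumption~\ref{A1} hold. Let $(\x_k)$ be any adapted sequence, let $b_k\in(0,1]$ be deterministic, and let $\m_k=(1-b_k)\m_{k-1}+b_k\g_k$, where $\g_k$ is the estimator at $\x_{k-1}$. For $K\ge1$ and $\delta\in(0,1)$, set $\ell=\ln(3nqK/\delta)$. With probability at least $1-\delta$, for all $0\le j<k\le K$,
\begin{equation}\label{cert}
\Big(1-\frac{C_0\ell^2}{n}\Big)\|\nabla f^\beta(\x_k)\|\le\|\m_k\|+3\omega_{jk}+\pi_{jk}(\|\m_j\|+L_0)+\frac{C_0L_0\ell^2}{q}\max_{j<l\le k}b_l ,
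\end{equation}
where $\omega_{jk}:=\max_{j\le l\le k}\|\nabla f^\beta(\x_l)-\nabla f^\beta(\x_j)\|$.
\end{Th}
\begin{proof}
Take $C_0=7000^2$. There is nothing to prove unless $n>C_0\ell^2$, in which case $\theta\le1/7$. Fix $j<k$, and apply Proposition~\ref{prop-orth} to the $q(k-j)$ samples in \eqref{unroll}, with weights $b_l\pi_{lk}/q$ and $\vv=\nabla f^\beta(\x_j)$. By \eqref{unroll},
\[
\|\m_k-(\vv+\ee)\|\le\omega_{jk}+\pi_{jk}(\|\m_j\|+L_0).
\]
Since $\|\nabla f^\beta(\x_k)\|\le\|\vv\|+\omega_{jk}$, Inequality~\eqref{cert} follows. A union bound over the pairs $(j,k)$ costs at most $K^2e^{-4\ell}\le\delta$.
\end{proof}

Inequality~\eqref{cert} holds for all $k\le K$ at once, so it holds when the test fires. Its terms are observable, because $\omega_{jk}\le L_\beta\max_l\|\x_l-\x_j\|$ for any Lipschitz constant $L_\beta$ of $\nabla f^\beta$. Suppose for instance that, during the last $N=\lceil b^{-1}\ln(q/b)\rceil$ iterations, the weights lie in $[b,2b]$ and the steps have length at most $a$. Then $\pi_{k-N,k}\le b/q$, and
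\[
\Big(1-\frac{C_0\ell^2}{n}\Big)\|\nabla f^\beta(\x_k)\|\le\|\m_k\|+3L_\beta aN+\frac bq\big(\|\m_{k-N}\|+3C_0L_0\ell^2\big).
\]
Up to a logarithm, the first two terms on the right are those of \cite[Lemma 4.13]{ABCK}. The theorem does not say that the noise is small. It says that the noise is already counted in $\|\m_k\|$.

\subsubsection{Optimality of the certificate}

In the next statement, $q=\beta=1$, $b_k=b=K^{-1/2}$, $\x_k=0$ for all $k$, and $\m_0=\nabla f^\beta(0)$. Write $\gamma:=\|\nabla f^\beta(0)\|$ and $m_{\min}:=\min_{K/2\le k\le K}\|\m_k\|$. For $j=0$, $k\ge K/2$, $n\le K$ and fixed $\delta$, the right-hand side of \eqref{cert} is $\|\m_k\|+O(L_0K^{-1/2}\ln^2K)$.

\begin{Prop}\label{prop-sharp}
For each of the following statements, there are blackboxes with $L_0\le2$ for which it holds with probability tending to $1$ as $K\to\infty$. The constant $C$ is absolute.
\begin{enumerate}
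\item $\gamma\ge K^{-1/3}$ and $m_{\min}\le C\gamma\sqrt{n+\ln K}/\ln K$.
\item $\gamma=b/10$ and $m_{\min}\le C(n+\ln K)/K$.
\item If $\g_k$ is replaced by $\nabla F(0,\xi_k)$, then $\gamma=\sqrt b$ and $m_{\min}\le Cb$, for every $n$.
\end{enumerate}
\end{Prop}

By the first statement, no positive constant can replace the factor on the left of \eqref{cert} when $n=o(\ln^2K)$. By the second, the last term of \eqref{cert} cannot be $o(L_0b)$. By the third, the theorem is specific to ZO estimators.

\begin{proof}
1. Let $T=\sqrt{\ln K}/10$, $\psi(t)=\min\{(t-T)_+,1\}$ and $\sigma^2=\E[\psi(t)^2]$ for $t\sim\mathcal N(0,1)$. For large $K$, $\sigma^2\ge\PP(t\ge T+1)\ge K^{-1/100}$. Take
\[
F(\x,\xi)=\gamma\x^{(1)}+\xi\psi(\x^{(1)}),\qquad\gamma=T^2\sigma\sqrt b,
\]
with $\xi$ a uniform sign. Writing $t_k=\uu_k^{(1)}$, the variable $\g_k^{(1)}=\gamma t_k^2+\xi_kt_k\psi(t_k)$ has mean $\gamma$, variance at least $T^2\sigma^2$, and a bounded third absolute moment.

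Cut $[K/2,K]$ into at least $K^{2/5}/3$ blocks of length $\lceil K^{3/5}\rceil$. For a block ending at $k$, let $X=\sum b(1-b)^{k-l}(\g_l^{(1)}-\gamma)$, summed over the block. These variables are independent, with variance at least $bT^2\sigma^2/3$. With $\Phi$ the normal distribution function, the Berry--Esseen theorem gives
\[
\PP(X\le-2\gamma)\ge\Phi(-2\sqrt3\,T)-C\sqrt b/\sigma^3\ge K^{-1/10},\qquad\PP(X\ge0)\ge1/3 .
\]
With probability tending to $1$, each of these events occurs in some block, and $\max_kt_k^2\le4\ln K$. Then $\m_k^{(1)}=\gamma+X+o(\gamma)$ at the end of each block, so $\m_k^{(1)}$ changes sign in $[K/2,K]$. Its increments are at most $Cb\ln K$. Hence $|\m_k^{(1)}|\le Cb\ln K=o(\gamma/\ln K)$ for some $k\in[K/2,K]$.

Given all the $t_l$ and $\xi_l$, the other coordinates of $\m_k$ are independent centered Gaussians of variance
\[
\sum_{l\le k}b^2(1-b)^{2(k-l)}D_l^2\le2b\gamma^2\max_lt_l^2+2b\sum_{l\le k}b(1-b)^{k-l}\psi(t_l)^2 .
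\]
By Hoeffding's inequality, the last sum exceeds $2\sigma^2$ with probability at most $e^{-2\sigma^4/b}$. With probability tending to $1$, the variance is therefore at most $5b\sigma^2$ for all $k\le K$, and these coordinates have total norm at most $C\sigma\sqrt{b(n+\ln K)}$ for all $k\le K$. This is the stated bound.

2. Take $F=\xi\x^{(1)}$ with $\xi$ Bernoulli of mean $b/10$. A block of $\lceil b^{-1}\ln K\rceil$ iterations contains only zeros with probability at least $K^{-1/9}$, so such a block occurs in $[K/2,K]$ with probability tending to $1$. It divides the momentum by at least $K$. Moreover $\|\m_k\|\le1+\max_l\|\uu_l\|^2\le C(n+\ln K)$ with probability tending to $1$.

3. Take $F=(\sqrt b+\xi)\x^{(1)}$ with $\xi$ a uniform sign. The momentum stays on the first axis, has increments at most $4b$, and changes sign by the block argument above.
\end{proof}

\subsection{The test in fixed dimension}\label{sec-fixed}

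From now on, $n\ge3$ is fixed, Assumption~\ref{A2} holds, and the iterates are those of Algorithm~\ref{algo}. Define
\begin{equation}\label{scales}
\nu:=6-\frac8n,\qquad\rho_K:=\frac r{\sqrt{b_K}}\asymp i^{-3/2}K^{1/4},\qquad\text{so that}\quad Kb_K\asymp i^2\rho_K^2 .
\end{equation}
The following picture guides the proofs. Around iteration $K$, the momentum fluctuates at scale $\sqrt{b_K}$ and is renewed every $1/b_K$ iterations. In each such period it enters the ball of radius $r$ with probability about $\rho_K^{n-2}$, as a Brownian motion would. The test should thus fire when $i^2\rho_K^n\approx1$, that is, when $K\approx i^\nu$.

For the analysis, the inner recursion is continued past $K_i$ with independent samples. Unless stated otherwise, $i$ is large, probabilities are conditional on the start $(\x_0,\m_0)$ of subproblem $i$, and estimates are uniform over starts with $\|\m_0\|\le r_1/(i-1)^2$. The constants $c,C>0$ may depend on $n$, $F$, the parameters of the algorithm and fixed exponents, but not on $i$ or $k$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(i^{-A})$ for every $A$.

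\subsubsection{Preliminary results}

Let $\dd_k:=\m_k-\nabla f^\beta(\x_k)$ be the tracking error.

\begin{Lem}\label{lem-track}
Almost surely, $K_i<\infty$ for every $i\ge1$. Moreover, for each $\eta>0$, w.o.p.,
\begin{enumerate}
\item $\|\dd_k\|\le\|\dd_0\|+i^{-1+\eta}$ for all $k\le i^{5/2}$;
\item $\|\dd_k\|\le\min\{k^\eta\sqrt{b_k},\,1/i\}$ for all $k\ge i^{5/2}$;
\item $\|\m_{k+l}-\m_k\|\le i^\eta b_k\sqrt l$ for all $i^{5/2}\le k\le i^6$ and $l\le1/b_k$.
\end{enumerate}
\end{Lem}
\begin{proof}
The martingale differences $\boldsymbol\varepsilon_k:=\g_k-\nabla f^\beta(\x_{k-1})$ have bounded conditional moments of every order, and $\dd_k=(1-b_k)\dd_{k-1}+b_k\boldsymbol\varepsilon_k+O(b_k^{3/2})$. With $w_l=b_l\pi_{lk}$, Burkholder's inequality gives, for every $p\ge2$,
\begin{equation}\label{moment}
\E\big[\|\dd_k-\pi_{jk}\dd_j\|^p\,\big|\,\F_j\big]^{1/p}\le C_p\Big(\sum_{l=j+1}^kw_l^2\Big)^{1/2}+C\sum_{l=j+1}^kw_l\sqrt{b_l}.
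\end{equation}
Take $j=0$. If $k\le i^{5/2}$, then $\sum w_l^2\le\sum b_l^2\le Ci^{-2}\ln i$, and
\[
\sum w_l\sqrt{b_l}\le\sum_{l\le i^2}b_l^{3/2}+\sqrt{b_{i^2}}\le C/i .
\]
If $k\ge i^{5/2}$, then $\dd_0$ and the indices $l\le k/2$ carry a total weight of at most $\exp(-ck^{1/10})$, so that $\E[\|\dd_k\|^p]^{1/p}\le C_p\sqrt{b_k}$. Markov's inequality with large $p$ and a union bound give statements 1 and 2, since $k^{1/20}\sqrt{b_k}\le1/i$ for $k\ge i^{5/2}$. Statement 3 follows in the same way from statement 2, the identity $\m_j-\m_{j-1}=b_j(\boldsymbol\varepsilon_j-\dd_{j-1})$ and the bound $lb_k^{3/2}\le b_k\sqrt l$.

Finally, fix any $i$ and any start. By \eqref{moment}, $\E\|\dd_k\|=O(k^{-1/4})$ as $k\to\infty$. Smoothness gives
\[
f^\beta(\x_k)\le f^\beta(\x_{k-1})-a_k\|\m_k\|+Ca_k(\|\dd_k\|+a_k).
\]
Thus $\sum_{k\le K}a_k\E\|\m_k\|=O(\ln K)$, whereas $\sum_{k\le K}a_k\asymp K^{1/4}$. Therefore $\PP(K_i=\infty)\le\liminf_k\E\|\m_k\|/r=0$.
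\end{proof}

\subsubsection{Lower bound on the stopping time}

The iterates depend on the momentum, so $\m_k$ is not a sum of independent vectors. The next lemma shows that this feedback cannot concentrate its law.

\begin{Lem}\label{lem-ball}
For $0<p<n$ there are $\kappa,C>0$ such that, for all integers $1\le N\le\min\{k/2,\kappa/b_k\}$ and all $t\ge b_k$,
\[
\PP(\|\m_k\|\le t\mid\F_{k-N})\le C\Big(\frac t{b_k\sqrt N}\Big)^p .
\]
In particular, $\PP(\|\m_k\|\le t)\le C(t/\sigma_k)^p$ for $k\ge2$, where $\sigma_k:=\min\{1/i,\sqrt{b_k}\}$.
\end{Lem}
\begin{proof}
Let $j=k-N$, $\Sigma=\Sigma(\x_j)$ and $\kappa\le1/4$. The numbers $\hat w_l:=b_l\pi_{lk}/b_k$, $j<l\le k$, lie in $[1/2,2]$. By \eqref{unroll}, $\Sigma^{-1/2}\m_k/b_k=\y_k$, where $\y_j$ is $\F_j$-measurable and
\[
\y_l=\y_{l-1}+\z_l,\qquad\z_l:=\hat w_l\Sigma^{-1/2}\big(\g_l-\nabla f^\beta(\x_j)\big).
\]
In this window the iterates move by at most $CNb_k^{3/2}$, which is $o(1)$ and at most $C\kappa^{3/2}N^{-1/2}$. By Lemma~\ref{lem-cov}, conditionally on $\F_{l-1}$, the vector $\z_l$ has mean $O(\kappa^{3/2}N^{-1/2})$, second moment matrix $\hat w_l^2I+o(1)$, and bounded moments of every order.

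For $\alpha>0$, consider the barrier
\[
V(\tau,\y):=\tau^{-p/2}\Big(1+\frac{\|\y\|^2}{\alpha\tau}\Big)^{-\alpha/2}.
\]
With $v=\|\y\|^2/(\alpha\tau+\|\y\|^2)$, differentiation gives
\[
\frac{2\tau}V\Big(-\partial_\tau V+\frac12\Delta V\Big)=p-n+(n+2)v-(\alpha+2)v^2\le p-n+\frac{(n+2)^2}{4(\alpha+2)} .
\]
Fix $\alpha$ so large that the last expression is negative. Note also that $\|\partial_\tau^a\nabla^sV\|\le C\tau^{-a-s/2}V$ for $a+s\le3$, and that $V(\tau',\y+\z)\le C(1+\|\z\|)^\alpha V(\tau,\y)$ for $1\le\tau/2\le\tau'\le\tau$.

Let $A=A_0t/b_k$ with $A_0\ge3$. One may assume $A^2\le N$, since otherwise the claim is trivial. Set $\tau_l:=A^2+\sum_{s=l+1}^k\hat w_s^2\le5N$ and $V_l:=V(\tau_l,\y_l)$. Taylor's formula yields
\[
\E[V_l\mid\F_{l-1}]-V_{l-1}\le\frac{V_{l-1}}{\tau_{l-1}}\Big(-c+C\kappa^{3/2}+\frac C{A_0}+o(1)\Big).
\]
This is negative if $\kappa$ is small and $A_0$ is large. Hence $\E[V_k\mid\F_j]\le V_j\le(N/4)^{-p/2}$. If $\|\m_k\|\le t$, then $\|\y_k\|\le CA$ and $V_k\ge cA^{-p}$. Markov's inequality proves the first claim. The second follows by taking $N$ as large as allowed.
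\end{proof}

\begin{Prop}\label{prop-early}
For every $\eta>0$, $\PP(K_i\le i^{\nu-\eta})\to0$.
\end{Prop}
\begin{proof}
Fix an integer $k_0\ge2$ and $p\in(20/7,n)$. Four ranges of $k$ are distinguished.

\emph{Range $k\le k_0$.} Condition on $\F_{k-1}$ and on all samples of iteration $k$ but one. The event $\|\m_k\|\le r$ confines the remaining sample to a ball of radius $O(1/i)$. Up to an event of probability $o(1)$, the same is true of $\langle G,\uu\rangle\uu$, where $G=\nabla F(\x_{k-1},\xi)$. By Assumption~\ref{A2}, $\|G\|\ge i^{-1/2}$ with probability $1-o(1)$. Projecting on $G$ then confines the square of a standard normal variable to an interval of length $O(i^{-1/2})$. This range contributes $o(1)$.

\emph{Range $k_0<k\le i^2$.} Here $r\le Cb_k$ and $\sigma_k\ge c/i$. Lemma~\ref{lem-ball} gives $\PP(\|\m_k\|\le r)\le Ck^{-p/2}$, for a total of at most $Ck_0^{1-p/2}$.

\emph{Range $i^2<k\le i^{5/2}$.} Here $b_k\le Cr$ and $\sigma_k\ge ci^{-9/8}$. The total is at most $Ci^{5/2-7p/8}=o(1)$.

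\emph{Range $i^{5/2}<k\le i^{\nu-\eta}$.} Cover it by $O(\ln i)$ intervals $[K,2K]$, with $K$ in the same range. On each of them, place a \emph{grid} of $O(i^2)$ points with spacing $\lfloor K/i^2\rfloor\asymp\rho_K^2/b_K=(r/b_K)^2$. Let $\zeta>0$. By Lemma~\ref{lem-track}.3, w.o.p., a stop in $[K,2K]$ forces $\|\m_k\|\le i^\zeta r$ at the preceding grid point $k$. By Lemma~\ref{lem-ball}, the probability that this happens at some grid point is at most
\[
Ci^2(i^\zeta\rho_K)^p\le Ci^{2-p(2/n+\eta/4-\zeta)} .
\]
The exponent is negative if $\zeta$ is small and $p$ is close to $n$.

Letting $i\to\infty$ and then $k_0\to\infty$ completes the proof.
\end{proof}

\subsubsection{Upper bound on the stopping time}

In this subsection and the next, Assumption~\ref{A3} also holds. Let $\phi:=\sqrt{f-f(\x^*)}$ and $\phi_k:=\phi(\x_k)$. Smoothness gives $\|\nabla f\|\le C\phi$ and $\phi\le C\|\x-\x^*\|$. Consequently $\phi$ is Lipschitz, $\|\nabla f\|\ge c\min\{\phi,1\}$, and $\|\x-\x^*\|\le C\phi$ when $\phi$ is small. Smoothness also gives
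\[
f(\x_k)\le f(\x_{k-1})-a_k\|\nabla f(\x_{k-1})\|+Ca_k(\|\dd_k\|+a_k+\beta).
\]
It follows that $|\phi_k-\phi_{k-1}|\le Ca_k$ always, and that for some constant $C_1$,
\begin{equation}\label{descent}
C_1(\|\dd_k\|+a_k+\beta)\le\phi_{k-1}\le1\quad\Longrightarrow\quad\phi_k\le\phi_{k-1}-ca_k .
\end{equation}
Subproblem $i$ is said to be \emph{well started} if $\phi_0\le i^{-5/6}$.

\begin{Lem}\label{lem-loc}
Unconditionally, subproblem $i$ is well started w.o.p. Given such a start, for each $\eta>0$, w.o.p.,
\[
\|\m_k\|+\|\dd_k\|+\phi_k+\|\x_k-\x^*\|\le i^\eta\sqrt{b_k}\qquad\text{for all }i^3\le k\le i^6 .
\]
\end{Lem}
\begin{proof}
Since $\nu>3$, Proposition~\ref{prop-early} shows that $K_j\ge j^{5/2}$ with conditional probability at least $1/2$ for large $j$. Hence, w.o.p., this occurs for some $j\in[i-\ln^2i,i)$. Consider the last such $j$. By Lemma~\ref{lem-track}, w.o.p., subproblem $j$ ends with a tracking error of at most $1/j$, and each later subproblem before $i$ adds at most $i^{-0.95}$ to it. Each change of $\beta$ adds $O(i^{-2})$. Thus $\|\dd_0\|\le i^{-0.9}$ in subproblem $i$. It follows that $\|\nabla f(\x_0)\|\le2i^{-0.9}$, which proves the first claim.

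Now let the subproblem be well started. Since $\sum_{k\le i^{5/2}}a_k=O(i^{-7/8})$, the bound $\phi_k\le2i^{-5/6}$ holds for $k\le i^{5/2}$. It persists for larger $k$ by \eqref{descent} and Lemma~\ref{lem-track}.2. Let $i^3\le k\le i^6$, so that $\beta\le C\sqrt{b_k}$. On $(k/2,k]$, the lower threshold in \eqref{descent} is at most $i^{\eta/2}\sqrt{b_k}$, and the step sizes sum to at least $ci^{-3/4}\gg i^{-5/6}$. So $\phi$ falls below $i^{\eta/2}\sqrt{b_k}$ in this interval, and afterwards exceeds this level by at most $Ca_k$. The other three terms are controlled by $\phi_k$, $\beta$ and Lemma~\ref{lem-track}.2.
\end{proof}

The next lemma is a converse of Lemma~\ref{lem-ball} over one period of the momentum.

\begin{Lem}\label{lem-hit}
Let $0<\eta<8/n$, $K=\lceil i^{\nu+\eta}\rceil$, $b=b_K$, $p>n-2$ and $H>0$. There is $c>0$ such that, if $j\in[K,3K]$ and $\|\m_j\|+\|\nabla f^\beta(\x_j)\|\le H\sqrt b$, then
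\[
\PP\Big(\min_{j\le l\le j+1/b}\|\m_l\|\le r\ \Big|\ \F_j\Big)\ge c\rho_K^p .
\]
\end{Lem}
\begin{proof}
Let $\y_l:=\Sigma(\x_j)^{-1/2}\m_l/b$. Choose $R\asymp b^{-1/2}$ such that $\|\y_j\|\le R$, and $A\asymp r/b$ such that $\|\y_l\|\le A$ implies $\|\m_l\|\le r$. Then $A\ge c\sqrt i$ and $A/R\asymp\rho_K\to0$. One may assume $\|\y_j\|>A$. Let $\tau$ be the first exit time from $\{A<\|\y\|<4R\}$. Before $\tau$ and within $1/b$ iterations, the increments of $\y_l$ have conditional mean $O(1/R)$, second moment matrix $(b_l/b)^2I+o(1)$ with $b_l/b\in[1/2,1]$, and a bounded exponential moment.

Let $\Lambda=\lambda/R$, where $\lambda$ is a large constant, and let $U(\y):=\|\y\|^{-p}e^{-\Lambda\|\y\|}$. With $\chi:=1/\|\y\|+\Lambda$, one has $\|\nabla^sU\|\le C\chi^sU$ for $s\le3$. Since $p>n-2\ge1$,
\[
\frac{\Delta U}U=\frac{p(p+2-n)}{\|\y\|^2}+\frac{(2p-n+1)\Lambda}{\|\y\|}+\Lambda^2\ge c\chi^2 .
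\]
Set $V:=\min\{U,(A/2)^{-p}\}$, and expand $V(\y_{l+1})$ around $\y_l$ for $l<\tau$. Increments larger than $\sqrt A$ have probability $O(e^{-c\sqrt A})$ and are negligible, because $\chi^2U$ is bounded below by a power of $i$. For the other increments, the first-order term has mean $O(\chi^2U/\lambda)$ and the third-order term has mean $O(\chi^3U)=o(\chi^2U)$. For large $\lambda$, this gives
\[
\E[V(\y_{l+1})\mid\F_l]\ge(1+c\chi^2)V(\y_l)\ge\big(1+c\Lambda^2+cV(\y_l)^{2/p}\big)V(\y_l),
\]
with $c$ independent of $\lambda$. In particular, $v_l:=\E[V(\y_{l\wedge\tau})\mid\F_j]\ge v_*:=R^{-p}e^{-\lambda}$.

Suppose that the probability in the statement is less than $v_*(A/2)^p/4$, a quantity of order $\rho_K^p$. Paths that have left through the inner sphere then contribute at most $v_*/4$ to $v_l$. Paths that have left through the outer sphere also contribute at most $v_*/4$. So the paths with $\tau>l$ contribute at least $v_l/2$, and Jensen's inequality gives
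\[
v_{l+1}\ge\big(1+c\Lambda^2+cv_l^{2/p}\big)v_l .
\]
Such a sequence passes from $v_*$ to $\Lambda^p$ in at most $C\lambda/\Lambda^2$ steps. From a level $v\le1$ it doubles in at most $Cv^{-2/p}$ steps, so it exceeds $1$ after $C/\Lambda^2$ further steps. The total is at most $CR^2/\lambda$, which is less than $1/b$ for large $\lambda$. This contradicts $V\le(A/2)^{-p}<1$.
\end{proof}

\begin{Prop}\label{prop-late}
For every $\eta>0$, unconditionally, $K_i\le i^{\nu+\eta}$ w.o.p.
\end{Prop}
\begin{proof}
It suffices to show that $K_i\le2K$ w.o.p. for a well started subproblem, with $\eta$, $K$ and $b$ as in Lemma~\ref{lem-hit}. Let $\zeta\in(0,1/4)$ and $T=\lceil i^{2\zeta}/b\rceil=o(K)$. Cut $[K,2K]$ into blocks of length $2T$. By Lemma~\ref{lem-loc}, w.o.p. every block begins at an index $k$ such that
\begin{equation}\label{goodstart}
\|\dd_k\|+\phi_k\le i^\zeta\sqrt b .
\end{equation}

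Condition on $\F_k$ and assume \eqref{goodstart}. By \eqref{moment}, $\sum_{l=k+1}^{k+T}\E\|\dd_l\|\le CT\sqrt b$. So for any $H_1\ge1$, with probability at least $1/2$, at most $2CT/H_1$ of these indices satisfy $\|\dd_l\|>H_1\sqrt b$. Call them exceptional. Throughout the block, $\phi_l\le Ci^{2\zeta}\sqrt b\le1$.

Suppose that the premise of \eqref{descent} held at all nonexceptional indices. If $H_1$ is a large constant, $\phi$ would then decrease in total by at least $cTb^{3/2}\ge ci^{2\zeta}\sqrt b$, which contradicts \eqref{goodstart}. Hence some nonexceptional $j\le k+T$ satisfies $\phi_{j-1}\le CH_1\sqrt b$. At this index, $\|\m_j\|+\|\nabla f^\beta(\x_j)\|\le H\sqrt b$ for a constant $H$.

Apply Lemma~\ref{lem-hit} at the first index of the block with the latter property. Under \eqref{goodstart}, the block contains an index with $\|\m_l\|\le r$ with conditional probability at least $c\rho_K^p$. By \eqref{scales}, there are at least $ci^{2-2\zeta}\rho_K^2$ blocks. The probability that all of them satisfy \eqref{goodstart} and none contains such an index is therefore at most
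\[
\exp\big(-ci^{2-2\zeta}\rho_K^{p+2}\big),\qquad\text{where }\rho_K\asymp i^{-2/n+\eta/4}.
\]
As $\zeta\downarrow0$ and $p\downarrow n-2$, the power of $i$ tends to $n\eta/4>0$.
\end{proof}

\subsubsection{Lower bound on the gradient}

It remains to exclude that the test fires preferentially at iterates that are unusually close to $\x^*$. The position is a sum of signs of the momentum, which leads to the following estimate.

\begin{Lem}\label{lem-brown}
Let $B$ be a standard real Brownian motion with an arbitrary starting point. For $t\in(0,1/2]$ and any interval $J$ of length at most $t^2$,
\[
\PP\Big(|B_1|\le t,\ \int_0^1\sign(B_s)\,ds\in J\Big)\le Ct^{3/2}.
\]
\end{Lem}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

The multidimensional Koml\'os--Major--Tusn\'ady theorem of Zaitsev \cite{Zai} is also needed. Let $Z_l$ be i.i.d.\ centered vectors with a nondegenerate covariance and a finite exponential moment. For each $N$, after adding independent randomness, there is a Brownian motion $W$ with the same covariance such that
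\[
\PP\Big(\max_{l\le N}\|Z_1+\dots+Z_l-W_l\|\ge C\ln N+t\Big)\le Ce^{-ct}\qquad(t\ge0),
\]
where the constants depend only on the law of $Z_1$.

\begin{Prop}\label{prop-grad}
For every $\eta>0$, unconditionally, $\PP(\|\nabla f(\x^i)\|\le i^{-2+2/n-\eta})\to0$.
\end{Prop}
\begin{proof}
One may assume that $\eta<1/n$ and that the subproblem is well started. Let $s=i^{-\eta/16}$, let $\zeta>0$ be small compared with $\eta$, and let $p=n-\zeta$. By Propositions~\ref{prop-early} and~\ref{prop-late}, only stops in $[i^{\nu-\zeta},i^{\nu+\zeta}]$ need to be considered. Cover this range by the grids of Proposition~\ref{prop-early}, which contain $O(i^2\ln i)$ points. In this range, $\rho_k\le Ci^{-2/n+\zeta/4}\le s^4$, and the iterates move by $O(\rho_k^2\sqrt{b_k})$ between grid points. So w.o.p. the event in the statement forces, at some grid point $k$ and with $b=b_k$,
\begin{equation}\label{bad}
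\|\m_k\|\le i^\zeta r\qquad\text{and}\qquad\|\x_k-\x^*\|\le Cs^8\sqrt b .
\end{equation}
Fix $k$, and set $k'=k-\lfloor s^8/b\rfloor$, $N=\lfloor s^6/b\rfloor$ and $k''=k'-N$. By Lemma~\ref{lem-track}.3, w.o.p. \eqref{bad} implies
\begin{equation}\label{back}
\|\m_{k''}\|\le Ci^\zeta s^3\sqrt b,\qquad\|\m_{k'}\|\le Ci^\zeta s^4\sqrt b,\qquad\|\x_{k'}-\x^*\|\le Cs^8\sqrt b .
\end{equation}

\emph{Brownian approximation on $(k'',k']$.} Let $Z_l$ be the mean of $\langle\nabla F(\x^*,\xi),\uu\rangle\uu$ over the $q$ pairs $(\xi,\uu)$ drawn at iteration $l$. These vectors are i.i.d.\ and centered, with covariance $\Sigma(\x^*)$. Write
\[
\m_l-\m_{l-1}=bZ_l+(b_l-b)Z_l+b_l(\g_l-Z_l-\m_{l-1}).
\]
Consider the partial sums of the last two terms, divided by $b\sqrt N$. For the middle term they are at most $i^{\zeta-1/2}$ w.o.p., by independence and $|b_l/b-1|\le C/(kb)\le Ci^{-1/2}$. For the last term they are at most $Ci^{2\zeta}s^3$ w.o.p., because Lemma~\ref{lem-loc} and smoothness give $\|\g_l-Z_l-\m_{l-1}\|\le i^{2\zeta}\sqrt b$. Couple $Z_{k''+1},\dots,Z_{k'}$ with $W$ as above, and set $Y_t:=\m_{k''}/(b\sqrt N)+W_{Nt}/\sqrt N$. Then, w.o.p.,
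\[
\sup_{0\le t\le1}\Big\|\frac{\m_{k''+\lceil Nt\rceil}}{b\sqrt N}-Y_t\Big\|\le s^{5/2}.
\]
By the Markov property, the time spent by $Y^{(1)}$ in $[-s^{5/2},s^{5/2}]$ has $j$th moment at most $j!(Cs^{5/2})^j$. This time is thus at most $s^2$ w.o.p., and consequently
\[
\x_{k'}^{(1)}=\x_{k''}^{(1)}-Na_k\Big(\int_0^1\sign(Y_t^{(1)})\,dt+O(s^2)\Big),\qquad Na_k\asymp s^6\sqrt b .
\]
So the last two conditions of \eqref{back} imply, w.o.p., the event
\[
\mathcal A:=\Big\{\|Y_1\|\le Ci^\zeta s,\ \int_0^1\sign(Y_t^{(1)})\,dt\in J\Big\},
\]
where $J$ is an $\F_{k''}$-measurable interval of length $Cs^2$.

\emph{Three successive estimates.} By Lemma~\ref{lem-ball}, the first condition of \eqref{back} has probability at most $C(i^\zeta s^3)^p$. Next, $W$ is independent of $\F_{k''}$. Given the path $Y^{(1)}$, the other coordinates of $Y_1$ are Gaussian with a fixed nondegenerate covariance. Lemma~\ref{lem-brown} then gives $\PP(\mathcal A\mid\F_{k''})\le C(i^\zeta s)^{n+1/2}$. Finally, the samples drawn after $k'$ are independent of $\F_{k'}$ and $W$. Given these, Lemma~\ref{lem-ball} bounds the probability of $\|\m_k\|\le i^\zeta r$ by $C(i^\zeta\rho_k/s^4)^p$.

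Multiplying the three bounds shows that \eqref{bad} has probability at most $Ci^{C'\zeta}\rho_k^ps^{1/2}$, where $C'$ depends only on $n$. The sum over all grid points is $O(i^{C''\zeta-\eta/32})$, with $C''$ depending only on $n$. It tends to $0$ if $\zeta$ is small.
\end{proof}

\subsubsection{Exact convergence rate of the SSO algorithm}

\begin{Th}\label{th-fixed}
Let $n\ge3$, and run Algorithm~\ref{algo} with any admissible input.

(i) Under Assumptions~\ref{A1} and~\ref{A2}, every subproblem terminates almost surely. For every $\eta>0$, with probability tending to $1$ as $i\to\infty$,
\[
K_i\ge i^{6-8/n-\eta}\qquad\text{and}\qquad\|\nabla f(\x^i)\|\le i^{-2+2/n+\eta}.
\]

(ii) If Assumption~\ref{A3} also holds, then
\[
\frac{\ln K_i}{\ln i}\to6-\frac8n,\qquad\frac{\ln\|\nabla f(\x^i)\|}{\ln i}\to-2+\frac2n,\qquad\frac{\ln\mathcal E_i}{\ln i}\to7-\frac8n .
\]
The first two limits hold in probability, and the third holds almost surely. In particular, with $\epsilon_i:=\|\nabla f(\x^i)\|$,
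\[
\frac{\ln\mathcal E_i}{\ln(1/\epsilon_i)}\to\frac72-\frac1{2(n-1)}\qquad\text{in probability.}
\]
\end{Th}
\begin{proof}
(i) Termination is part of Lemma~\ref{lem-track}, and the bound on $K_i$ is Proposition~\ref{prop-early}. Let $\zeta\in(0,1/4)$. If $K_i\ge i^{\nu-\zeta}$, then Lemma~\ref{lem-track}.2 gives, w.o.p.,
\[
\|\nabla f(\x^i)\|\le r+C\beta+K_i^\zeta\sqrt{b_{K_i}}\le Ci^{-2+2/n+7\zeta},
\]
because $k^\zeta\sqrt{b_k}$ decreases with $k$.

(ii) The first two limits follow from (i) and Propositions~\ref{prop-late} and~\ref{prop-grad}. By Proposition~\ref{prop-late} and the Borel--Cantelli lemma, $\mathcal E_i=O(i^{\nu+1+\eta})$ almost surely. Conversely, for large $j$, the event $K_j\ge j^{\nu-\eta}$ has probability at least $1/2$ given the previous subproblems. By Azuma's inequality and the Borel--Cantelli lemma, almost surely for large $i$ it occurs for at least $i/8$ indices $j\in[i/2,i]$. Hence $\mathcal E_i\ge ci^{\nu+1-\eta}$. The last limit is the ratio $(7n-8)/(2n-2)$.
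\end{proof}

Three remarks are in order. First, the exponents depend on $n$ alone. No choice of the constants $M$, $q$, $s_1$, $s_2$ or $r_1$ changes them.

Second, the loss of a factor $i^{2/n}$ comes from testing too often. Suppose that the test is applied only when $k$ is a power of $2$. In the fourth range of Proposition~\ref{prop-early}, there are then only $O(\ln i)$ indices up to $i^{6-\eta}$, and each contributes $O(i^{-p\eta/4})$ by Lemma~\ref{lem-ball}. The proof of (i) shows that the probability of stopping with a gradient larger than $i^{-2+\eta}$ tends to $0$.

Third, the last condition of Assumption~\ref{A2} is needed in full only in the range $k\le k_0$. If $M$ is replaced by a sequence $M_i\to\infty$ with $M_i\le i^2$, then it may be weakened to $\inf_\x\E\|\nabla F(\x,\xi)\|^2>0$.

\subsection{Summary and comparison}

Table~\ref{tab-comp} lists how several stopping rules account for the noise. An empirical Bernstein bound has a variance term and a range term, the latter being the range divided by the sample size. A ZO sample can have norm of order $nL_0$, as happens for $F=L_0\|\x\|$ at the origin. With $q/b$ as the effective sample size, Theorem~\ref{th-high} thus removes the first term and, up to logarithms, divides the second by $n$.

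\begin{table}[htb]
\centering\small
\caption{Treatment of the noise by several stopping rules.}\label{tab-comp}
\begin{tabular}{|c|c|c|c|}
\hline
Rule & Extra samples & Noise level & Quantity controlled\\ \hline
Post-optimization \cite{GL} & yes & known & gradient at the output\\ \hline
Confidence sequence \cite{AJ} & no & known & average squared gradient\\ \hline
SPECTRA \cite{SPECTRA} & yes & estimated & residual at the output\\ \hline
Theorem \ref{th-high}, $n\gg\ell^2$ & no & not used & $\nabla f^\beta$ at every iterate\\ \hline
\end{tabular}
\end{table}

The exponent of Theorem~\ref{th-fixed} equals $13/4$ for $n=3$ and increases to the value $7/2$ of \cite{ABCK} as $n\to\infty$. It describes the SSO algorithm, and is not a lower bound for the problem class, on which variance reduction is faster \cite{SPIDER}.

\section{Concluding remarks}\label{sec-concl}

This work determines what is learned from a small zeroth-order momentum. When the dimension is well above the squared logarithm of the number of iterations, the momentum contains its own error bar, and this threshold has the optimal order. In a fixed dimension $n\ge3$, the test of SSO is triggered by a chance cancellation, and a threshold $r$ corresponds to a gradient of norm $r^{1-1/n+o(1)}$.

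The results identify orders of magnitude. The constant $C_0$ was not optimized and is too large for numerical use, so finding a practical value is a natural next step. The dimensions $n=1$ and $n=2$, in which the underlying random walk is recurrent, are not covered by Theorem~\ref{th-fixed}.

\appendix
\section{Proof of Lemma \ref{lem-brown}}\label{app}

Let $p_s$ be the density of $\mathcal N(0,s)$. The transition density of $B$ killed at $0$ is $p_s(z-y)-p_s(z+y)$ for $yz>0$, and it is symmetric in $(y,z)$. Three cases cover all paths.

\emph{Case 1: $B$ has no zero in $[0,1-t]$.} The killed density at time $1-t\ge1/2$ is at most $C|z|$. So the probability of this case together with $|B_1|\le t$ is at most
\[
C\int_{-t}^t\int_\R|z|\,p_t(z'-z)\,dz\,dz'\le Ct(t+\sqrt t)\le Ct^{3/2}.
\]

\emph{Case 2: $B$ has no zero in $[1-t/2,1]$.} The density of $B_{1-t/2}$ is bounded. By symmetry of the killed density, the corresponding probability is at most
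\[
C\int_{-t}^t\PP_z(\text{no zero in }[0,t/2])\,dz\le C\int_{-t}^t\frac{|z|}{\sqrt t}\,dz\le Ct^{3/2}.
\]

\emph{Case 3: both intervals contain a zero.} The first zero $T_1$ and the last zero $T_2$ in $[0,1]$ then satisfy $T_2-T_1\ge t/2$. Given $T_1$, $T_2$ and the path outside $[T_1,T_2]$, the path inside is a Brownian bridge. By L\'evy's theorem \cite{Levy}, the time that a bridge spends above $0$ is uniformly distributed. Hence $\int_{T_1}^{T_2}\sign(B_s)\,ds$ is uniform on an interval of length at least $t$, and the full integral lies in $J$ with conditional probability at most $t$. Since $\PP(|B_1|\le t)\le t$, this case contributes at most $t^2$. \qed

\end{document}
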